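# Derivative-Free Projection Methods for Constrained Nonlinear Equations with an Unknown Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Ibrahim, Kumam and Kumam proved that a derivative-free projection method solves a convex constrained equation if the map is Lipschitz and the Euclidean distance to each solution is a Lyapunov function (the Minty condition). We replace the distance by any continuous, coercive, strictly quasiconvex Lyapunov function that the projection onto the constraint set does not increase. This function is never evaluated, and it need only be valid on a sublevel set containing the starting point. For $L$-Lipschitz maps, a multi-step extragradient method run with increasing accuracy then drives the residual to zero, and its outputs converge if every solution minimizes such a function. Suppose further that the function is $1$-strongly convex with $\kappa$-Lipschitz gradient ($\kappa=\infty$ is allowed), has initial gap at most $R^2/2$, and is valid up to gap $R^2$. Then residual $\varepsilon$ costs $O(T\min\{T,\log 2\kappa\})$ evaluations, where $T=L^2R^2/\varepsilon^2\ge1$. For large $T$ and dimension at least $T^2$, every deterministic method needs of order $T\min\{T,\log(2+\kappa/T)\}$ evaluations on this class. The two bounds match for bounded $\kappa$ and for all $\kappa\ge T^2$. In particular, the worst-case complexity without a smoothness bound is $\Theta(L^4R^4/\varepsilon^4)$.

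**INDEX TERMS** Nonlinear equations, convex constraints, projection method, Minty condition, Lyapunov function, evaluation complexity.

## I. INTRODUCTION

Given a map $\varphi:\mathbb R^n\to\mathbb R^n$ and a nonempty closed convex set $\Omega\subseteq\mathbb R^n$, we study the problem

$$\varphi(v)=0,\qquad v\in\Omega. \tag{1}$$

Its solution set is denoted by $Sol$. Such systems describe chemical, economic and electrical equilibria. When $n$ is large, one prefers methods that use only values of $\varphi$, projections $P_\Omega$ onto $\Omega$, and a few stored vectors.

Many of these methods descend from the projection scheme of Solodov and Svaiter [2]. Ibrahim, Kumam and Kumam [1, Theorem 3.5] combined it with three-term conjugate gradient directions. They proved convergence to a solution when $Sol\neq\emptyset$, $\varphi$ is Lipschitz, and

$$\varphi(w)^T(w-v)\ge0\qquad(w\in\mathbb R^n,\ v\in Sol). \tag{2}$$

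For related methods, continuity is known to suffice in place of Lipschitz continuity; see [3], [4] and the work cited there.

Diakonikolas, Daskalakis and Jordan [5] relaxed (2) to the weak Minty condition

$$\varphi(w)^T(w-v)\ge-\rho\|\varphi(w)\|^2\qquad(w\in\mathbb R^n) \tag{3}$$

for one solution $v$. They reached residual $\varepsilon$ with $O(\varepsilon^{-2})$ evaluations when $\rho L$ is small, where $L$ is the Lipschitz constant. Pethick *et al.* [6] enlarged the range to $\rho L<1/2$, and Alacaoglu, Kim and Wright [7] to $\rho L<1$; see also [8]. Anagnostides *et al.* [9] obtained logarithmic dependence on $1/\varepsilon$ under the Minty condition, with polynomial dependence on $n$. These results obtain from each evaluation a half-space containing a solution. Preconditioned and mirror methods [10], [11] admit other geometries, but the geometry must be supplied to the method.

Condition (2) says that $\|w-v\|$ does not increase along the flow $\dot w=-\varphi(w)$. In this paper we show that the Lyapunov function need not be a distance and need not be known. The precise hypothesis is Definition 3.1, and the results are as follows.

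1. For Lipschitz maps, any strictly quasiconvex Lyapunov function in the sense of that definition suffices (Theorem 3.4). This covers (2) and the whole range $\rho L<1$ of (3). It also covers maps that satisfy neither, and for which no matrix preconditioner restores (2) (Example 5.2).
2. A strongly convex Lyapunov function gives $O(\varepsilon^{-2})$ iterations. Its condition number affects the cost of an iteration only logarithmically, and $O(\varepsilon^{-4})$ evaluations suffice with no smoothness at all (Theorem 3.5).
3. If the function is valid globally and a bound on its condition number is known, a line search removes the Lipschitz assumption on $\varphi$ when $\rho=0$ (Theorem 3.6).
4. For deterministic methods in high dimension and $\rho=0$, the bound in item 2 is optimal when the condition number is bounded or sufficiently large (Theorem 4.4). In the latter case the logarithm must multiply $\varepsilon^{-2}$, and in the nonsmooth case the exponent $4$ cannot be lowered.

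Our iteration differs from the conjugate gradient iteration of [1], and its ingredients are known. Fixed-point approximation of a proximal step goes back to Nemirovski [11]; see also [12]. The correction step and the relative error test come from [13], and relaxed proximal steps were used for (3) in [7]. That the implicit Euler method respects convex functionals and invariant convex sets is familiar in numerical analysis [14], [15]. The lower bound hides coordinates by a resisting rotation, as in [16], [17]. To our knowledge, the evaluation bounds for an unknown Lyapunov function and the construction that matches them are new.

Section II states the algorithms, and Section III proves convergence and the upper bounds. Section IV proves the lower bound. Section V describes equations covered by the new hypothesis.

## II. ALGORITHM

Throughout, $\|\cdot\|$ is the Euclidean norm and $a_+=\max\{a,0\}$. We recall that $P_\Omega$ is nonexpansive. Given $L>0$ and $0\le\rho<1/L$, put

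$$\theta=\frac{1-\rho L}{2},\qquad q=1-\theta,\qquad \gamma=\frac qL,\qquad \tau=\gamma-\rho=\frac\theta L. \tag{4}$$

**Algorithm 1:**

**Input.** A point $v_0\in\Omega$, the constants (4), and an integer $m\ge1$. Set $t:=0$.

**Step 1.** With $v=v_t$, compute

$$x^0=v,\qquad x^{j+1}=v-\gamma\varphi(x^j)\quad(0\le j\le m), \tag{5}$$

and set $g=\varphi(x^m)$ and $e=x^{m+1}-x^m$.

**Step 2.** Set $v_{t+1}=P_\Omega[v_t-\tau g]$.

**Step 3.** Increase $t$ by one and go to Step 1.

An iteration uses $m+1$ evaluations, one projection and $O(n)$ storage. Note that

$$v=x^m+\gamma g+e. \tag{6}$$

The next variant, for $\rho=0$, does not require $L$.

**Algorithm 2:**

**Input.** A point $v_0\in\Omega$ and numbers $\zeta>0$, $\kappa\ge1$. Set $\gamma:=\zeta$, $m:=\lceil\log_4(8\sqrt\kappa)\rceil$ and $t:=0$.

**Step 1.** If $\varphi(v_t)=0$, stop. Otherwise compute $g$ and $e$ by (5) with $v=v_t$.

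**Step 2.** Unless

$$\|g\|\ge\tfrac12\|\varphi(v_t)\|\quad\text{and}\quad\|e\|\le\frac{\gamma\|g\|}{4\sqrt\kappa}, \tag{7}$$

halve $\gamma$ and go to Step 1.

**Step 3.** Set $v_{t+1}=P_\Omega[v_t-\gamma g]$, increase $t$ by one, and go to Step 1 with the current $\gamma$.

We will compare Algorithm 1 with its exact counterpart. If $\varphi$ is $L$-Lipschitz, then $x\mapsto v-\gamma\varphi(x)$ is a $q$-contraction. Denote its fixed point by $x(v)$, and put

$$b(v)=\|\varphi(x(v))\|,\qquad p(v)=v-\tau\varphi(x(v)),\qquad \Phi(v)=P_\Omega[p(v)].$$

Let $\Phi_m(v)$ be the result of one iteration of Algorithm 1 from $v$.

**Lemma 2.1:** Let $\varphi$ be $L$-Lipschitz. Then $\Phi$ is $2$-Lipschitz and, with $b=b(v)$,

$$\theta b\le\|\varphi(v)\|\le2b, \tag{8}$$

$$\|g-\varphi(x(v))\|\le q^mb,\qquad \|e\|\le\frac{2q^m\tau b}{\theta},\qquad \|\Phi_m(v)-\Phi(v)\|\le q^m\tau b. \tag{9}$$

*Proof:* The map $x(\cdot)$ is $1/\theta$-Lipschitz and $\tau L/\theta=1$, which proves the first claim. Since $\|v-x(v)\|=\gamma b$, we have $\|\varphi(v)-\varphi(x(v))\|\le qb$, and (8) follows. Finally, $\|x^j-x(v)\|\le q^j\gamma b$ and $\gamma\le1/L=\tau/\theta$ give (9). ∎

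## III. CONVERGENCE ANALYSIS

A function $V$ is *strictly quasiconvex* if $V(w)<\max\{V(a),V(a')\}$ whenever $a\ne a'$ and $w$ lies strictly between them.

**Definition 3.1:** Fix $\rho\ge0$. Let $V:\mathbb R^n\to\mathbb R$ be continuous and strictly quasiconvex with bounded sublevel sets, and let $S=\{V<\ell\}$ be nonempty, where $\ell\le+\infty$. The pair $(V,S)$ is a *Lyapunov pair* if:

- **C1.** $V(w+s\varphi(w))\ge V(w+\rho\varphi(w))$ for all $s\ge\rho$ whenever $w+\rho\varphi(w)\in S$.
- **C2.** $V(P_\Omega[w])\le V(w)$ for all $w\in S$.

For $\rho=0$ and differentiable convex $V$, condition C1 reads

$$\varphi(w)^T\nabla V(w)\ge0\qquad(w\in S).$$

For $V=\frac12\|\cdot-v\|^2$ with $v\in Sol$ and $S=\mathbb R^n$, condition C1 is exactly (3), and C2 holds automatically. Condition C2 is void when $\Omega=\mathbb R^n$.

**Assumption 1:**

- **B1.** The map $\varphi$ is $L$-Lipschitz and $\rho L<1$.
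- **B2.** There is a Lyapunov pair $(V,S)$ with $v_0\in S$.

For the complexity bounds we use a quantitative form of B2.

**Assumption 2:** There are $R>0$ and a Lyapunov pair $(V,S)$ such that $V$ is $1$-strongly convex and, with $V_*=\min V$,

$$V(v_0)-V_*\le R^2/2,\qquad \{V<V_*+R^2\}\subseteq S.$$

We call $V$ *$\kappa$-smooth* if it has a $\kappa$-Lipschitz gradient. Under the hypotheses of [1], both assumptions hold with $\rho=0$, $\kappa=1$ and any positive $R\ge\operatorname{dist}(v_0,Sol)$.

**Lemma 3.2:** Suppose B1 holds, $(V,S)$ is a Lyapunov pair, and $v\in S$. Then $p(v)$ belongs to $S$ and minimizes $V$ on the segment $[p(v),v]$, and $V(\Phi(v))\le V(p(v))$. If $V$ is $1$-strongly convex, then

$$V(\Phi(v))\le V(v)-\tfrac12\tau^2b(v)^2. \tag{10}$$

*Proof:* For $s\in[\rho,\gamma]$, let $x_s$ be the unique solution of $x+s\varphi(x)=v$, and put $p_s=x_s+\rho\varphi(x_s)$. By the contraction principle, $p_s$ is continuous in $s$. Also $p_\rho=v$ and $p_\gamma=p(v)$.

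Whenever $p_s\in S$, condition C1 gives $V(p_s)\le V(v)$. Thus the continuous function $s\mapsto V(p_s)$ starts at $V(v)<\ell$ and takes no value in $(V(v),\ell)$. It therefore never exceeds $V(v)$, and $p(v)\in S$.

Now C1 at $w=x(v)$ gives the minimizing property, and C2 gives $V(\Phi(v))\le V(p(v))$. The segment has length $\tau b(v)$, so strong convexity yields (10). ∎

**Lemma 3.3:** Let $(V,S)$ be a Lyapunov pair with $V$ $1$-strongly convex and $\kappa$-smooth. Let $\gamma>\rho$, $\tau=\gamma-\rho$, $g=\varphi(w)$ and $v=w+\gamma g+e$. If $w+\rho g\in S$, then

$$V(v-\tau g)\le V(v)-\tfrac12\|\tau g+e\|^2+\tfrac\kappa2\|e\|^2. \tag{11}$$

*Proof:* Put $p=w+\rho g$. Then $v=p+\tau g+e$, and C1 gives $\nabla V(p)^Tg\ge0$. Hence

$$V(v)\ge V(p)+\nabla V(p)^Te+\tfrac12\|\tau g+e\|^2,$$

$$V(v-\tau g)\le V(p)+\nabla V(p)^Te+\tfrac\kappa2\|e\|^2.$$

Subtracting proves (11). ∎

**Theorem 3.4:** Suppose Assumption 1 holds. For $N\ge1$, let $\hat v_N$ be the $N$th iterate of Algorithm 1 run from $v_0$ with $m=\lceil2N/\theta\rceil$. Then $Sol\ne\emptyset$, the sequence $\{\hat v_N\}$ is bounded, and

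$$\lim_{N\to\infty}\|\varphi(\hat v_N)\|=0,\qquad\lim_{N\to\infty}\operatorname{dist}(\hat v_N,Sol)=0.$$

If, in addition, every solution minimizes the function of some Lyapunov pair, then $\{\hat v_N\}$ converges to a solution of (1).

*Proof:* We first treat the exact sequence $\bar v_0=v_0$, $\bar v_{t+1}=\Phi(\bar v_t)$. By Lemma 3.2,

$$V(\bar v_{t+1})\le V(p(\bar v_t))\le V(\bar v_t).$$

So the sequences $\{\bar v_t\}$ and $\{p(\bar v_t)\}$ are bounded, and their $V$-values have a common limit.

Suppose $\|\varphi(\bar v_t)\|\ge r>0$ along a subsequence. By (8), $\|\bar v_t-p(\bar v_t)\|\ge\tau r/2$ along it. Passing to a further subsequence, we get limits $a\ne a'$ with $V(a)=V(a')$. The minimizing property in Lemma 3.2 gives $V((a+a')/2)\ge V(a')$, which contradicts strict quasiconvexity. Hence $\varphi(\bar v_t)\to0$, and every cluster point solves (1).

Under the additional hypothesis, let $v^*$ be a cluster point and $(V',S')$ a Lyapunov pair whose function is minimized at $v^*$. The open set $S'$ contains $v^*$, so the sequence enters it. From then on $V'(\bar v_t)$ is nonincreasing, with limit $V'(v^*)$. The minimizer of $V'$ is unique, so $\bar v_t\to v^*$.

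It remains to compare the two sequences. Run Algorithm 1 with any $m\ge2N/\theta$, and put $B=\sup_t\|\varphi(\bar v_t)\|$ and $E_t=L\|v_t-\bar v_t\|$. Lemma 2.1 gives

$$E_{t+1}\le2E_t+q^m\|\varphi(v_t)\|\le3E_t+q^mB.$$

Since $E_0=0$ and $q^m\le\exp(-2N)\le6^{-N}$, we obtain

$$L\|v_t-\bar v_t\|\le2^{-N}B\qquad(0\le t\le N). \tag{12}$$

Thus $\|\hat v_N-\bar v_N\|\to0$, and all claims follow. ∎

**Theorem 3.5:** Suppose B1 and Assumption 2 hold, and let $N\ge1$. Assume one of the following.

- **(a)** $V$ is $\kappa$-smooth and $m\ge\theta^{-1}\log(16\sqrt\kappa/\theta)$.
- **(b)** $V$ is $G$-Lipschitz, with $G\ge R$, on the ball of radius $2R$ about its minimizer, and $m\ge\theta^{-1}\log(4GN/R)$.
- **(c)** $m\ge2N/\theta$.

Then Algorithm 1 satisfies

$$\min_{0\le t<N}\|\varphi(v_t)\|\le\frac{4R}{\tau\sqrt N}=\frac{8LR}{(1-\rho L)\sqrt N}. \tag{13}$$

*Proof:* (a) Let $v=v_t$ and $b=b(v)$, and assume inductively that $V(v)\le V(v_0)$. Then (10) gives $\tau b\le R$. By (9) and $\theta\le1/2$,

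$$\|e\|\le\frac{\tau b}{8\sqrt\kappa},\qquad\|g-\varphi(x(v))\|\le\frac b{32}.$$

Smoothness implies $\|\nabla V\|^2\le2\kappa(V-V_*)$, so $\sqrt{2(V-V_*)}$ is $\sqrt\kappa$-Lipschitz. Its value at $v-e$ is therefore at most $9R/8<\sqrt2R$, and $v-e\in S$. By (6), $x^m=x(v-e)$. Lemma 3.2 now shows that $x^m+\rho g=p(v-e)\in S$.

We may thus apply Lemma 3.3 with $w=x^m$. Since $\|\tau g+e\|\ge\frac34\tau b$, it gives

$$V(v-\tau g)\le V(v)-\left(\tfrac9{32}-\tfrac1{128}\right)\tau^2b^2\le V(v)-\tfrac14\tau^2b^2.$$

In particular $v-\tau g\in S$. By C2 and (8),

$$V(v_{t+1})\le V(v_t)-\tfrac1{16}\tau^2\|\varphi(v_t)\|^2.$$

This completes the induction and yields $\sum_{t\ge0}\|\varphi(v_t)\|^2\le8R^2/\tau^2$, which implies (13).

(b) Suppose $V(v_t)-V_*<R^2$. By (10), $\tau b(v_t)\le\sqrt2R$, and $\Phi(v_t)$ lies within $\sqrt2R$ of the minimizer. By (9),

$$\|v_{t+1}-\Phi(v_t)\|\le\frac{\sqrt2R^2}{4GN}\le\frac{\sqrt2R}{4}.$$

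Both points therefore lie in the ball of radius $2R$, and

$$V(v_{t+1})\le V(v_t)-\tfrac12\tau^2b(v_t)^2+\frac{\sqrt2R^2}{4N}.$$

Over $N$ steps the error terms total less than $R^2/2$. Hence $V(v_t)-V_*<R^2$ for all $t\le N$, by induction. Summing and using (8) gives $\sum_{t<N}\|\varphi(v_t)\|^2\le8R^2/\tau^2$.

(c) By (8) and (10), the exact sequence satisfies $\sum_t\|\varphi(\bar v_t)\|^2\le4R^2/\tau^2$. In particular $B\le2R/\tau$. By (12),

$$\min_{t<N}\|\varphi(v_t)\|\le\frac{2R}\tau\left(N^{-1/2}+2^{-N}\right)\le\frac{4R}{\tau\sqrt N}.\qquad∎$$

**Theorem 3.6:** Let $\varphi$ be continuous and $\rho=0$. Suppose there is a Lyapunov pair $(V,\mathbb R^n)$ with $V$ $1$-strongly convex and $\kappa$-smooth. Then every line search of Algorithm 2 terminates. Either the algorithm stops at a solution, or the following hold.

1. $\liminf_{t\to\infty}\|\varphi(v_t)\|=0$.
2. If every solution minimizes such a function $V$, then $\{v_t\}$ converges to a solution.
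3. If $\varphi$ is $L$-Lipschitz and $\underline\gamma=\min\{\zeta,1/(8L)\}$, then at most $\log_2(\zeta/\underline\gamma)$ halvings occur in total, and
$$\sum_t\|\varphi(v_t)\|^2\le16\,(V(v_0)-V_*)/\underline\gamma^{2}.$$

*Proof:* Let $C$ be compact, $r>0$ and $\eta=r/(16\sqrt\kappa)$. By uniform continuity there is $\gamma_0>0$ such that $\|\varphi(w)-\varphi(v)\|\le\eta$ whenever $v\in C$ and $\|w-v\|\le\gamma_0(\max_C\|\varphi\|+\eta)$.

Take $\gamma\le\gamma_0$ and $v\in C$ with $\|\varphi(v)\|\ge r$. Induction in (5) gives $\|\varphi(x^j)-\varphi(v)\|\le\eta$ for all $j$. Hence $\|g\|\ge\|\varphi(v)\|/2$ and $\|e\|\le2\gamma\eta$, so (7) holds. In particular, each line search terminates.

At an accepted step with stepsize $\gamma_t$, Lemma 3.3, (7) and C2 give

$$V(v_{t+1})\le V(v_t)-\tfrac14\gamma_t^2\|g\|^2\le V(v_t)-\tfrac1{16}\gamma_t^2\|\varphi(v_t)\|^2. \tag{14}$$

So the iterates stay in a compact set $C$. If $\|\varphi(v_t)\|\ge r>0$ for all $t$, then $\gamma_t\ge\min\{\zeta,\gamma_0/2\}$, and (14) forces $V(v_t)\to-\infty$. This contradiction proves claim 1.

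Some cluster point is therefore a solution. Applying (14) to the function minimized at that point proves claim 2.

For claim 3, let $\gamma L\le1/4$. Then $\|x^{j+1}-x^j\|\le4^{-j}\gamma\|\varphi(v)\|$. Hence $\|g-\varphi(v)\|\le\|\varphi(v)\|/3$ and $\|e\|\le2\cdot4^{-m}\gamma\|g\|$, so (7) holds. Thus $\gamma_t\ge\underline\gamma$, and we sum (14). ∎

**Remark 3.7:** With $\kappa=1$ and $V=\frac12\|\cdot-v\|^2$, Theorem 3.6 gives for Algorithm 2 both conclusions of [1, Theorem 3.5], without Lipschitz continuity.

**Remark 3.8:** Strictness in Definition 3.1 matters. If $f$ maps $\mathbb R^n$ into a cube $C$, then $\varphi=I-f$ and the convex function $V=\operatorname{dist}(\cdot,C)$ satisfy C1 with $\rho=0$. This is the general Brouwer fixed-point problem, which needs exponentially many evaluations even for Lipschitz $f$ [18].

## IV. COMPLEXITY LOWER BOUND

In this section $\rho=0$ and $T=L^2R^2/\varepsilon^2$. Let $\mathcal P(L,R,\kappa)$ be the class of problems satisfying B1 and Assumption 2 with a $\kappa$-smooth $V$. For $\kappa=\infty$, no smoothness is required. If $T\ge1$, Theorem 3.5(a) or (c) with $N=\lceil64T\rceil$ finds $v\in\Omega$ with $\|\varphi(v)\|\le\varepsilon$ in

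$$O\big(T\min\{T,\log2\kappa\}\big) \tag{15}$$

evaluations.

To bound the cost from below, we construct a map with $J$ chains of $m$ hidden coordinates each. A system of clock variables ensures that one evaluation uncovers at most one of these $Jm$ coordinates. The residual stays large until all of them are found, although the Lyapunov function has initial gap only $O(J)$.

Fix integers $1\le m\le J$ and real parameters $t_{jk}$, for $1\le j\le J$ and $1\le k\le m$. The variables are $\xi=(c,u,z,y)$, where $c\in\mathbb R^{J+4m}$ holds the clocks, $u=(u_{jk})\in\mathbb R^{Jm}$ holds the chains, and $z,y\in\mathbb R$. Write $U_{jk}=2^ku_{jk}$. For $j\le J+4m$, put

$$d_j=\min\{1,(3-c_j)_+\},\qquad\beta_j=\Big(1-\Big(\sum_{i<j}d_i^2\Big)^{1/2}\Big)_+,\qquad r_j=\beta_jd_j.$$

Then $0\le r_j\le1$, and

$$r_j>0\ \Longrightarrow\ c_j<3\ \text{ and }\ c_i>2\ \text{ for all }i<j. \tag{16}$$

With an empty minimum read as $+\infty$, define

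$$g_{jk}=\min\Big\{r_j,\ (5-U_{jk})_+,\ 2(U_{jk})_++2(2-c_j)_+,\ \min_{i<k}\big[(U_{ji})_++|c_j-t_{ji}|\big]\Big\}, \tag{17}$$

$$Z=\min\Big\{(5-z)_+,\ 2z_++\min_{j\le J}(u_{jm})_+\Big\},\qquad Y=\min\{(1-\|d\|)_+,(1-z)_+\},$$

$$F(\xi)=-\big(r,\ (2^{-k}g_{jk})_{j,k},\ Z,\ Y\big).$$

**Lemma 4.1:** The map $r$ is $3$-Lipschitz and $F$ is $9$-Lipschitz. If $\|d\|\ge1/2$, then $\|r\|\ge1/4$. If $z=0$, then $\|F(\xi)\|\ge1/4$.

*Proof:* Each $\beta_j$ is $1$-Lipschitz in $c$, and $\sum_{j:\beta_j>0}d_j^2\le2$. Consider two points, marking the second by primes. If $\beta_j\ge\beta_j'$, write

$$r_j-r_j'=(\beta_j-\beta_j')d_j+\beta_j'(d_j-d_j').$$

The first term vanishes unless $\beta_j>0$. If $\beta_j<\beta'_j$, use the symmetric decomposition. The vector of first terms has norm at most $2\|c-c'\|$, and that of second terms at most $\|c-c'\|$.

Writing $\Delta$ for differences, we also have

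$$2^{-k}|\Delta g_{jk}|\le2^{-k}\big(|\Delta r_j|+2|\Delta c_j|\big)+2\sum_{i\le k}2^{i-k}|\Delta u_{ji}|.$$

By Young's convolution inequality, this block has Lipschitz constant at most $5/\sqrt3+4<7$. The constants of $Z$ and $Y$ are at most $3$ and $1$, and $3^2+7^2+3^2+1^2<9^2$.

If $\|d\|\ge1/2$, let $j_0$ be the first index with $\sum_{j\le j_0}d_j^2\ge1/4$. Then $\beta_j\ge1/2$ for $j\le j_0$, so $\|r\|\ge1/4$. If instead $\|d\|<1/2$ and $z=0$, then $Y\ge1/2$. ∎

The next lemma supplies lower barriers for the chain variables. Its point is that their size is at worst exponentially small in $m$, however the parameters are chosen. Put $\delta=16^{-m}$.

**Lemma 4.2:** Let $t_1,\dots,t_m\in\mathbb R$. There are nondecreasing right-continuous functions $h_1,\dots,h_m:\mathbb R\to[0,1]$, zero on $(-\infty,0)$ and constant on $[1,\infty)$, such that the convex functions $f_k(s)=\int_0^sh_k$ satisfy, for all $s\in\mathbb R$,

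$$h_k(1)\ge f_k(1)\ge7\cdot8^{-m}, \tag{18}$$

$$\big(f_i(s)+|s-t_i|-2\delta\big)_+\ge h_k(s)\qquad(i<k), \tag{19}$$

$$f_k(s)+(2-s)_+\ge h_k(1). \tag{20}$$

*Proof:* Let $s_k$ be the point of $[0,1]$ nearest to $t_k$. On $[0,1]$, define continuous nondecreasing functions by $H_1=1$ and

$$a_k=\int_0^{s_k}H_k,\qquad H_{k+1}(s)=\min\{H_k(s),\,a_k+(s-s_k)_+\}.$$

We claim that $\int_0^1\log H_k\ge-2(k-1)$. Assume this for $k$, so that $H_k>0$ almost everywhere. If $s_k>0$, then $a_k>0$ and

$$\int_0^{s_k}\log\frac{H_k}{H_{k+1}}=\int_0^{s_k}\Big(\log\frac{H_k}{a_k}\Big)_+\le\int_0^{s_k}\frac{H_k}{a_k}=1.$$

For $s>s_k$ we have $H_{k+1}(s)\ge(s-s_k)H_k(s)$, because both factors lie in $[0,1]$. So the integral over $[s_k,1]$ is at most $\int_0^1\log(1/s)\,ds=1$. This proves the claim. By Jensen's inequality,

$$\int_0^1H_k\ge\exp(-2(k-1))\ge8\cdot8^{-m}.$$

For $s\ge0$, put $\hat s=\min\{s,1\}$ and $h_k(s)=(H_k(\hat s)-2k\delta)_+$. Since $2m\delta\le8^{-m}$, inequality (18) holds.

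Inequality (19) is trivial for $s<0$. For $s\ge0$ and $i<k$, the bounds $0\le H_i\le1$ give

$$f_i(s)+|s-t_i|+2i\delta\ge\int_0^{\hat s}H_i+|\hat s-s_i|\ge a_i+(\hat s-s_i)_+\ge H_k(\hat s).$$

This implies (19), as $i+1\le k$.

Finally, the left side of (20) is at least $1$ for $s\le1$. For $s\ge1$ it is at least $(s-1)h_k(1)+(2-s)_+\ge h_k(1)$. ∎

**Lemma 4.3:** For every choice of the $t_{jk}$, there is a $1$-strongly convex, $(1+162J\,2^{10m})$-smooth function $W$ with $\min W=0$ and $W(0)\le81J/2$ such that

$$F(\xi)^T\nabla W(\xi)\ge0\quad\text{whenever }W(\xi)<81J.$$

*Proof:* Apply Lemma 4.2 to $t_{j1},\dots,t_{jm}$ to obtain $h_{jk}$ and $f_{jk}$. Let $K$ be the closed convex set defined by

$$U_{jk}\ge f_{jk}(c_j)\quad(j\le J,\ k\le m),\qquad z\ge2^i\delta\,c_{J+i}\quad(1\le i\le4m). \tag{21}$$

It contains $0$. Let $\xi^*$ have all $c_j=3$, all $U_{jk}=5$, $z=5$ and $y=0$. Since $2^{4m}\delta=1$, this point satisfies (21) strictly. Also

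$$\|\xi^*\|^2\le9(J+4m)+25J/3+25\le81J.$$

Define

$$W(\xi)=\tfrac12\|\xi-\xi^*\|^2+81J\,2^{10m}\operatorname{dist}(\xi,K)^2.$$

With $\xi'=P_K[\xi]$, its gradient is $\xi-\xi^*+162J\,2^{10m}(\xi-\xi')$. All claims except the last are now immediate.

Let $W(\xi)<81J$. Then $\|\xi-\xi'\|<2^{-5m}$, so each of $c_j$, $U_{jk}$ and $z$ differs from its primed value by at most $\delta$. For $1\le i\le 4m$, it follows that

$$c_{J+i}>2\ \Longrightarrow\ z\ge2^i\delta(2-\delta)-\delta\ge2^i\delta. \tag{22}$$

If $\|d\|<1$, then $c_{J+4m}>2$, so $z\ge1$. Hence $Y=0$ in all cases. Moreover, $r_j$, $g_{jk}$ and $Z$ are nonnegative, and they vanish when $c_j\ge3$, $U_{jk}\ge5$ and $z\ge5$, respectively. Therefore

$$F(\xi)^T(\xi-\xi^*)\ge0.$$

It remains to show that $F(\xi)^T(\xi-\xi')\ge0$. The vector $\xi-\xi'$ is normal to $K$ at $\xi'$. For a strictly feasible finite system of convex inequalities, the normal cone is generated by the subgradients of the active constraints [19, Section 23]. Since $\partial f_{jk}(s)\subseteq[0,h_{jk}(s)]$, it suffices to prove

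$$g_{jk}\ge r_jh_{jk}(c_j'),\qquad Z\ge2^i\delta\,r_{J+i} \tag{23}$$

whenever the corresponding constraint in (21) is active at $\xi'$. Here $g_{jk}$, $Z$ and $r$ are evaluated at $\xi$. We may assume that the relevant component of $r$ is positive, so that (16) applies.

For the first inequality, we bound the last three entries of (17).

- Activity and $c_j<3$ give $U_{jk}\le3+2\delta$. So the second entry is at least $1$.
- By (18), (20) and (21), the third entry is at least $2(h_{jk}(1)-2\delta)\ge h_{jk}(1)$.
- By (19) and (21), the fourth entry is at least $h_{jk}(c_j')$.

Thus $g_{jk}\ge\min\{r_j,h_{jk}(c_j')\}\ge r_jh_{jk}(c_j')$.

For the second inequality, activity and $c_{J+i}<3$ give $5-z\ge1\ge2^i\delta$. If $i\ge2$, then $c_{J+i-1}>2$, and (22) gives $2z\ge2^i\delta$. If $i=1$, then $c_j'>1$ for all $j\le J$, and (18) gives

$$u_{jm}\ge2^{-m}(7\cdot8^{-m}-\delta)\ge2\delta.$$

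In both cases $Z\ge2^i\delta$. This proves (23). ∎

A deterministic method may choose each evaluation point as an arbitrary function of the earlier answers and of $L,R,\kappa,\varepsilon$. We count its output as its last evaluation point.

**Theorem 4.4:** There is an absolute constant $c_0>0$ with the following property. Let $T\ge400^2$, $n\ge T^2$ and $1\le\kappa\le\infty$. For every deterministic method there is a problem in $\mathcal P(L,R,\kappa)$, with $\Omega=\mathbb R^n$ and $v_0=0$, on which the method needs at least

$$c_0\,T\min\{T,\log(2+\kappa/T)\} \tag{24}$$

evaluations to find a point with $\|\varphi(v)\|\le\varepsilon$.

*Proof:* Put $J=\lfloor T/400^2\rfloor$ and $a=R/(9\sqrt J)$. Suppose first that $\kappa\ge2^{10}T$, and let

$$m=\min\big\{J,\ \lfloor\tfrac1{10}\log_2(\kappa/T)\rfloor\big\}\ge1.$$

For a matrix $Q$ with orthonormal columns, one for each coordinate of $\xi$, define

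$$\varphi(w)=\frac{La}9\,QF(Q^Tw/a),\qquad V(w)=a^2W(Q^Tw/a)+\tfrac12\|w-QQ^Tw\|^2. \tag{25}$$

We have $81Ja^2=R^2$ and $1+162J\,2^{10m}\le\kappa$. By Lemmas 4.1 and 4.3, this problem belongs to $\mathcal P(L,R,\kappa)$, with $S=\{V<R^2\}$, for every $Q$ and all $t_{jk}$. If the $z$-coordinate of $Q^Tw$ vanishes, then

$$\|\varphi(w)\|\ge\frac{La}{36}=\frac{LR}{324\sqrt J}>\varepsilon. \tag{26}$$

We choose $Q$ and the $t_{jk}$ while answering the first $Jm$ queries. The columns for $c$ and $y$ are fixed at the start. Every other column, when chosen, is taken orthogonal to all earlier columns and to all queries so far, including the current one. This is possible because the number of columns plus $Jm$ is at most $9J^2\le n$.

For each $j\le J$, keep a counter $k_j$, initially zero. The columns for $u_{jk}$ and the parameters $t_{jk}$ have been chosen exactly for $k\le k_j$. At a new query $w$, the vector $\xi=Q^Tw/a$ is already determined. It has $z=0$, and $U_{jk}=0$ for $k>k_j$. For each $j\le J$ there are two cases.

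- If $r_j=0$ or $c_j\ge2$, then $g_{jk}=0$ for all $k>k_j$, by the first or third entry of (17).
- If $r_j>0$ and $c_j<2$, and $k_j<m$, increase $k_j$ by one. With its new value, set $t_{jk_j}=c_j$ and choose the column for $u_{jk_j}$. Since $U_{jk_j}=0$ at this query, the fourth entry of (17) gives $g_{jk}=0$ for all $k>k_j$. If $k_j$ was already $m$, nothing needs to be done.

By (16), the second case occurs for at most one $j$. The values $g_{jk}$ with $k\le k_j$ involve only parameters already chosen.

Before each of the first $Jm$ queries, some counter is smaller than $m$. At that query some $u_{jm}$ vanishes, so $Z=0$. Thus the answer $\varphi(w)$ involves only columns and parameters already chosen, and later choices cannot change it.

After these queries, or when the method stops, choose the remaining columns by the same rule and set the remaining parameters to zero. We obtain one fixed problem that is consistent with all answers. By (26), none of the first $Jm$ queries has residual at most $\varepsilon$. This proves (24) in the present case.

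If $\kappa<2^{10}T$, it suffices to force $J$ evaluations. In (25), use only the clocks $c\in\mathbb R^J$, with $F=-r$ and $W=\frac12\sum_j(c_j-3)^2$. By (16) and Lemma 4.1, this problem belongs to $\mathcal P(L,R,1)$. At the $i$th query, $i\le J$, choose the $i$th column by the rule above. Then $c_j=0$ for $j\ge i$, so $r_j=0$ for $j>i$ and the answer is determined. Also $\|d\|\ge1$, so $\|r\|\ge1/4$ and (26) holds again. ∎

**Corollary 4.5:** For $T\ge400^2$ and $n\ge T^2$, the deterministic evaluation complexity of $\mathcal P(L,R,\kappa)$ is $\Theta(T)$ when $\kappa$ is bounded by an absolute constant. For $T^2\le\kappa\le\infty$ it is

$$\Theta\big(T\min\{T,\log\kappa\}\big).$$

In particular, it is $\Theta(L^4R^4/\varepsilon^4)$ for $\kappa=\infty$.

*Proof:* Combine (15) and (24), noting that $\log(\kappa/T)\ge\frac12\log\kappa$ when $\kappa\ge T^2$. ∎

**Remark 4.6:** The hard problems depend on $\varepsilon$. A fixed finite convex $V$ is Lipschitz on balls, so Theorem 3.5(b) gives $O(\varepsilon^{-2}\log(1/\varepsilon))$ evaluations for each fixed problem. Corollary 4.5 shows that this estimate cannot be uniform over the class.

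## V. APPLICATION TO NONMONOTONE EQUATIONS

A composition of two monotone maps need not satisfy (2). If the inner map is the gradient of a strictly convex function, however, a Lyapunov function survives.

**Proposition 5.1:** Let $\varphi=\psi\circ\nabla h$, where $\psi$ is monotone and $h:\mathbb R^n\to\mathbb R$ is differentiable and strictly convex. Suppose that $\Omega=\mathbb R^n$, or that $h$ is separable and $\Omega$ is a product of closed intervals. Then every $v\in Sol$ minimizes a function $V_v$ such that $(V_v,\mathbb R^n)$ is a Lyapunov pair with $\rho=0$.

*Proof:* Take $V_v(w)=h(w)-\nabla h(v)^Tw$. This function is strictly convex with minimizer $v$, so its sublevel sets are bounded. Since $\psi(\nabla h(v))=0$,

$$\varphi(w)^T\nabla V_v(w)=\big(\psi(\nabla h(w))-\psi(\nabla h(v))\big)^T\big(\nabla h(w)-\nabla h(v)\big)\ge0.$$

In the separable case, $P_\Omega$ moves each coordinate toward that of $v$ without passing it, which gives C2. ∎

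For instance, consider a solvable system $Af(w)=b$, $w\ge0$. Here $A+A^T$ is positive semidefinite, and $f$ acts coordinatewise with slopes in $[\mu,\kappa\mu]$, $\mu>0$. Proposition 5.1 applies with $\nabla h=f/\mu$, and Theorem 3.6 gives convergence with $O(\log2\kappa)$ evaluations per trial step. The method needs no separate access to $A$ or $f$.

**Example 5.2:** On $\Omega=\mathbb R^2$, let

$$V(w)=\tfrac12\|w\|^2+(w_2)_+^2,\qquad\psi(w)=\big(w_2+2(w_2)_+,\,-w_1\big),$$

$$\varphi(w)=\min\{\|w\|-1,1\}\,\psi(w).$$

The map $\varphi$ is Lipschitz, and every Lipschitz constant satisfies $L\ge3$. Since $\varphi^T\nabla V=0$, Theorem 3.5(a) applies with $\rho=0$ and $\kappa=3$.

Now suppose that a matrix $M$, a point $v$ and a number $\rho\ge0$ satisfy

$$(M\varphi(w))^T(w-v)\ge-\rho\|\varphi(w)\|^2\qquad(w\in\mathbb R^2).$$

The map $\psi$ is positively homogeneous and onto. Letting $w\to0$ along rays therefore gives $M^Tv=0$.

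If $M=I$, then $v=0$, and the point $w=(-3,1)$ forces $\rho\ge1/3\ge1/L$. So (3) fails throughout the range $\rho L<1$.

If $\rho=0$, the change of sign of $\|w\|-1$ along each ray forces $(M\psi(w))^Tw=0$ for all $w$. The half-plane $w_2<0$ then shows that $M$ is a multiple of $I$, and the half-plane $w_2>0$ gives $M=0$. So no nonzero matrix preconditioner produces the Minty condition.

## CONCLUSION

For Lipschitz equations with convex constraints, the Minty condition can be replaced by the existence of an unknown strictly quasiconvex Lyapunov function compatible with the projection, in the sense of Definition 3.1. For strongly convex functions we obtained dimension-free evaluation bounds. With $\rho=0$, these are optimal among deterministic methods in high dimension when $\kappa$ is bounded or $\kappa\ge T^2$.

For intermediate $\kappa$, our upper and lower bounds differ by a factor of at most $O(\log T)$. The lower bound uses a Lyapunov function that is valid only on a sublevel set, as Assumption 2 permits. We have not determined whether its logarithmic factor persists for globally valid functions or for randomized methods.

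## REFERENCES

[1] A. H. Ibrahim, P. Kumam, and W. Kumam, "A family of derivative-free conjugate gradient methods for constrained nonlinear equations and image restoration," *IEEE Access*, vol. 8, 2020.

[2] M. V. Solodov and B. F. Svaiter, "A globally convergent inexact Newton method for systems of monotone equations," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*. Springer, 1998, pp. 355–369.

[3] M. V. Solodov and B. F. Svaiter, "A new projection method for variational inequality problems," *SIAM J. Control Optim.*, vol. 37, no. 3, pp. 765–776, 1999.

[4] K. Hamiss, M. Alshahrani, and M. N. Syed, "Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity," arXiv:2605.15570, 2026.

[5] J. Diakonikolas, C. Daskalakis, and M. I. Jordan, "Efficient methods for structured nonconvex-nonconcave min-max optimization," in *Proc. AISTATS*, 2021.

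[6] T. Pethick, P. Latafat, P. Patrinos, O. Fercoq, and V. Cevher, "Escaping limit cycles: Global convergence for constrained nonconvex-nonconcave minimax problems," in *Proc. ICLR*, 2022.

[7] A. Alacaoglu, D. Kim, and S. J. Wright, "Revisiting inexact fixed-point iterations for min-max problems: Stochasticity and structured nonconvexity," in *Proc. ICML*, 2024.

[8] "Exploring theoretical limits and discovering algorithms by optimizing mathematical proofs," arXiv:2612.33860, 2026, Supplementary Text S1.

[9] I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang, "A polynomial-time algorithm for variational inequalities under the Minty condition," arXiv:2504.03432, 2025.

[10] B. Evens, P. Pas, P. Latafat, and P. Patrinos, "Convergence of the preconditioned proximal point method and Douglas–Rachford splitting in the absence of monotonicity," arXiv:2305.03605, 2023.

[11] A. Nemirovski, "Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," *SIAM J. Optim.*, vol. 15, no. 1, pp. 229–251, 2004.

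[12] V. Cevher, G. Piliouras, R. Sim, and S. Skoulakis, "Min-max optimization made simple: Approximating the proximal point method via contraction maps," in *Proc. SOSA*, 2023.

[13] M. V. Solodov and B. F. Svaiter, "A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator," *Set-Valued Anal.*, vol. 7, pp. 323–345, 1999.

[14] S. Gottlieb, D. Ketcheson, and C.-W. Shu, *Strong Stability Preserving Runge–Kutta and Multistep Time Discretizations*. World Scientific, 2011.

[15] Z. Horváth, Y. Song, and T. Terlaky, "Invariance preserving discretization methods of dynamical systems," *Vietnam J. Math.*, vol. 46, 2018.

[16] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, pp. 71–120, 2020.

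[18] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *J. Complexity*, vol. 5, no. 4, pp. 379–416, 1989.

[19] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.
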